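# Learning Internal Representations Efficiently from Two Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of representation learning says how many examples suffice to identify the features shared by many tasks. It does not say how to find those features, and for a single task finding them is cryptographically hard. In this paper it is shown that a diverse collection of tasks removes most of this computational difficulty.

Suppose the tasks are noisy linear functions of one hidden layer of $k$ rectifier or sigmoid units, and that their output weights have a non-singular second moment matrix. Then, for **every** input distribution, a $k$-dimensional representation with error $\varepsilon$ can be learnt from **two** examples of each task. No input is labelled by more than one task. The running time is linear in the input dimension and quasi-polynomial in $R/\varepsilon$, where $R$ bounds the weights and the conditioning. For rational activation functions it is polynomial.

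The hidden units are also recovered, up to a linear map, for nonlinear tasks and for networks of any fixed depth, provided every unit lies in the span of the tasks.

# 1. Introduction

Baxter (1994) argued that good features should be learnt from an *environment* of related tasks. He proved that a shared representation reduces the number of examples needed per task, and that it transfers to novel tasks. Maurer, Pontil and Romera-Paredes (2016) sharpened the bounds. Tripuraneni, Jordan and Jin (2020) and Du et al. (2021) identified *task diversity* as a condition for fast transfer. For linear output functions, diversity means that the output weights span the feature space in a well-conditioned way.

For neural network representations, all these results suppose that the learner can minimise the empirical loss. Baxter used gradient descent with restarts. This is a serious supposition, since for a single task even one hidden layer is hard to learn (Klivans and Sherstov, 2009). Can the representation actually be found?

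It can, under the same diversity condition. Let $x$ have any distribution on the unit ball of $\mathbb R^d$, and let task $t$ have noisy labels with mean
$$
g_t(x)=\sum_{i=1}^k a_{ti}\,\sigma\big(w_i\cdot(1,x)\big).
$$
Assume that $|w_i|\le R$, that $\mathbb E|a_t|^2\le R^2$ and that $\mathbb E\,a_ta_t^{\mathsf T}\succeq R^{-2}I$. For the rectifier $\sigma(z)=\max(0,z)$, the algorithm given here takes two examples from each task, runs in time
$$
d\,(R/\varepsilon)^{O(\log(R/\varepsilon))},
$$
and returns $k$ features in which a typical task is linear up to squared error $\varepsilon$. For the sigmoid the exponent is a higher power of the logarithm. Without diversity, the same conclusion would solve the noisy parity problem in quasi-polynomial time.

To see the difficulty, note that diversity makes each hidden unit a linear combination of the tasks. If those combinations were known, the units could be learnt one at a time (Kakade et al., 2011). They are not known, and searching for them takes time exponential in $k$. Nor can the learner compare two tasks at the same input.

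The algorithm never looks for the hidden units. It predicts all the tasks together, and repeatedly feeds its own predictions back as new inputs, until its errors are uncorrelated with polynomials in the input and the predictions. This property is linear in the errors, so it passes to every linear combination of tasks, including the unknown hidden units. It remains to show that a wrong prediction of one unit is always exposed by a polynomial of small size. Such a polynomial will be called a *certificate*.

Earlier efficient algorithms need considerably more structure. Kong et al. (2020) treat linear representations. Collins et al. (2024) treat nonlinear ones with Gaussian inputs and orthonormal features, at a cost exponential in the number of features. Ge et al. (2019) and Bakshi, Jayaram and Woodruff (2019) learn two-layer networks in polynomial time when every output is observed at every input and the inputs are symmetric or Gaussian. Daniely (2026) learns deep hierarchies of Boolean labels under any distribution, again from the complete list of labels of each input. The distribution-free kernel methods of Shalev-Shwartz, Shamir and Sridharan (2011) and Goel et al. (2017) take time exponential in a power of $R$. Aliakbarpour et al. (2024) study very few examples per task without distributional assumptions, but their bounds are statistical.

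Several ingredients are borrowed. The stopping condition is a form of multicalibration (Hébert-Johnson et al., 2018), specifically the low-degree form of Gopalan et al. (2022). Globus-Harris et al. (2023) show that multicalibration implies accuracy under a weak learning condition. Agarwal et al. (2014) regress on functions of the current predictions to learn an unknown vector-valued link, assuming its inverse lies in their span. The two-example moment estimate is that of Kong et al. (2020). The certificates begin with the rational approximations of Newman (1964) and Beigel, Reingold and Spielman (1995), which Klivans, O'Donnell and Servedio (2004) applied to learning.

## 1.1 Overview

Chapter 2 fixes the model and explains why one task is not enough. Chapter 3 gives the algorithm and the main results, Theorems 3.4 and 3.5. Their limitations are discussed in Chapter 4. The certificates are constructed in the appendix.

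# 2. Ordinary Learning

In this chapter the networks are defined, and it is recalled why they are hard to learn from a single task.

## 2.1 The General Problem

Let $X$ be the unit ball of $\mathbb R^d$, and let $P$ be an unknown probability measure on $X$. A *task* $t$ assigns to each $x$ a distribution of real labels $y$, with mean $g_t(x)$. An *example* is an input drawn from $P$ together with its label.

The activation function $\sigma$ is one of the following. Each is 1-Lipschitz, and each is given an exponent $\kappa$.

| Activation | $\kappa$ |
|---|---|
| A fixed 1-Lipschitz rational function, such as $1/(1+z^2)$ | 1 |
| The rectifier $\max(0,z)$ | 2 |
| The sigmoid $1/(1+e^{-z})$ | 8 |

**Definition 2.1.** A *network of depth $L$ and weight $R$* is a list of units $h=(h_1,\dots,h_k)$, arranged in $L$ layers, with
$$
h_i(x)=\sigma\Big(w_i\cdot(1,x)+\sum_j w_{ij}h_j(x)\Big),\qquad |w_i|+\sum_j|w_{ij}|\le R .
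$$
The sums run over units in lower layers.

Throughout, $R\ge2$ and $0<\varepsilon\le\frac12$. The norm of a vector is $|\cdot|$, the Hilbert–Schmidt norm of an operator is $\|\cdot\|$, and $a\otimes b$ is the operator $v\mapsto\langle b,v\rangle a$. Measurability is assumed wherever it is needed. Time is counted in arithmetic operations on real numbers, including square roots.

## 2.2 The Difficulty of a Single Task

Take inputs uniform on $\{0,1\}^d/\sqrt d$, and let $j$ count the non-zero coordinates in a secret subset. The parity $(-1)^j$ is a linear combination of the units $\max(0,j-i+1)$, $0\le i\le d$. The coefficients are second differences, so they have magnitude at most 4. Steep sigmoids, or narrow bumps $1/(1+z^2)$, also interpolate the parity with polynomially bounded weights.

Now flip each label with a fixed probability below $\frac12$. The result is a single task on one hidden layer with $R=d^{O(1)}$, and learning it is the noisy parity problem. The standard algorithm takes time $2^{O(d/\log d)}$ (Blum, Kalai and Wasserman, 2003), and cryptographic assumptions rule out quasi-polynomial time. Removing the noise does not make one hidden layer easy in general (Klivans and Sherstov, 2009).

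# 3. Representation Learning

In this chapter it is first shown that a calibrated representation can be found for any environment. It is then shown that in a diverse environment a calibrated representation contains the hidden units.

## 3.1 General Framework

An *environment* is a probability measure $Q$ on tasks. An $(n,m)$ *sample* consists of $n$ independent tasks from $Q$ with $m$ independent examples of each. The learner sees only the examples, grouped by task.

Labels are scaled so that $\mathbb E[y^4\mid x]\le1$ for every $x$, where the expectation includes the choice of task. This allows labels in $[-1,1]$, and it also allows Gaussian noise. Collect the tasks into one function
$$
Y:X\to L^2(Q),\qquad Y(x)=(g_t(x))_t .
$$
Then $|Y(x)|\le1$.

**Definition 3.1.** The environment is *$R$-diverse* for a network if for each unit $i$ there is $b_i\in L^2(Q)$, with $|b_i|\le R$, such that $h_i(x)=\langle b_i,Y(x)\rangle$ for $P$-almost every $x$.

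The learner is not given the $b_i$.

**Example 3.1.** Let $g_t=a_t\cdot h$, and suppose $\Gamma=\mathbb E\,a_ta_t^{\mathsf T}\succeq R^{-2}I$. Take $b_i(t)=(\Gamma^{-1}a_t)_i$. Then $\langle b_i,Y\rangle=h_i$ and $|b_i|^2=(\Gamma^{-1})_{ii}\le R^2$. Thus the usual diversity condition implies Definition 3.1.

**Example 3.2.** Let the tasks be Boolean classifiers $\operatorname{sign}(a\cdot h(x)-\vartheta)$. Suppose $|a\cdot h|\le1$, and that $\vartheta$ is uniform on $[-1,1]$ and independent of $a$. Averaging over $\vartheta$ gives $a\cdot h$, so the same $b_i$ work under the same condition on $\Gamma$.

**Example 3.3.** Suppose a fraction $\rho$ of the tasks form an $R$-diverse environment and the rest are arbitrary. Using $b_i/\rho$ on the former and zero on the latter shows that the whole environment is $R/\sqrt\rho$-diverse.

## 3.2 Regression on All Tasks at Once

Let $\psi$ be a bounded map from $X$ into a Hilbert space. Define
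$$
J(\psi)=\min_W\ \mathbb E|Y-W\psi|^2+\|W\|^2 .
$$
Note that $0\le J\le1$. The minimiser is $W=B(I+\Sigma)^{-1}$, where $B=\mathbb E[Y\otimes\psi]$ and $\Sigma=\mathbb E[\psi\otimes\psi]$.

Two examples are too few to determine the predictor for any one task. However, if $(x,y)$ and $(x',y')$ come from the same random task, then
$$
C:=\mathbb E\big[yy'\,\psi(x)\otimes\psi(x')\big]=B^*B .
$$
Write the polar decomposition $B=UC^{1/2}$, where $U$ is a contraction that is isometric on the range of $C^{1/2}$. Put
$$
F(x)=C^{1/2}(I+\Sigma)^{-1}\psi(x).
$$
Then
$$
W\psi(x)=UF(x),\qquad |W\psi(x)|=|F(x)|. \tag{3.1}
$$
So $F$ gives the joint prediction up to an isometry, and $F$ can be estimated.

**Lemma 3.1.** *Suppose $|\psi|^2\le T$, where $T\ge1$, and let $0<\beta,\delta\le1$. From an $(n,2)$ sample with $n=\operatorname{poly}(T/\beta\delta)$ one can compute $\hat F$ such that, with probability at least $1-\delta$,*
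$$
\sup_x|\hat F(x)-F(x)|\le\beta .
$$
*The values of $\hat F$ lie in a subspace of dimension at most $2n$, or at most $k$ if $C$ is known to have rank at most $k$. Their coordinates in an orthonormal basis are computable in polynomial time from inner products $\langle\psi(x),\psi(x')\rangle$.*

**Proof.** Set $\gamma=\beta^2/16T$ and $n=\lceil 2T^2/\gamma^2\delta\rceil$. Estimate $\Sigma$ and $C$ by sample means over the tasks. Since $\mathbb E[y^2y'^2]\le1$, each estimate has expected squared error at most $T^2/n$. By Markov's inequality, both errors are at most $\gamma$ with probability at least $1-\delta$.

Let $\hat\Sigma$ be the first estimate. Let $\hat C$ be the positive semidefinite operator nearest to the second, restricted to rank $k$ if appropriate. It is found by symmetrising and truncating the spectrum. As $C$ is a candidate, $\|\hat C-C\|\le2\gamma$. Put $\hat F=\hat C^{1/2}(I+\hat\Sigma)^{-1}\psi$.

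Positive semidefinite operators satisfy $\|\hat C^{1/2}-C^{1/2}\|_{\rm op}\le\|\hat C-C\|_{\rm op}^{1/2}$, by operator monotonicity of the square root. Also $\|C^{1/2}\|_{\rm op}\le\sqrt T$, and the inverses of $I+\hat\Sigma$ and $I+\Sigma$ differ by at most $\gamma$. Hence
$$
|\hat F-F|\le\sqrt T\big(\sqrt{2\gamma}+\sqrt T\,\gamma\big)<\beta/2 .
$$
The remaining $\beta/2$ absorbs the error of an approximate eigendecomposition.

Both estimates are supported on the span of the $2n$ sampled feature vectors. So $\hat F(x)$ lies in that span, and depends only on the inner products of $\psi(x)$ with those vectors. $\square$

## 3.3 Finding a Calibrated Representation

For $|\xi|\le1$ let $\varphi(\xi)=\big(2^{-(j+1)/2}\xi^{\otimes j}\big)_{j\ge0}$. This is the feature map used by Shalev-Shwartz, Shamir and Sridharan (2011). It satisfies
$$
\langle\varphi(\xi),\varphi(\xi')\rangle=\frac1{2-\xi\cdot\xi'},\qquad|\varphi(\xi)|\le1 .
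$$

**Definition 3.2.** Let $G$ map $X$ into a Euclidean space, with $|G|\le2$, and put $\xi_G(x)=\frac13(1,x,G(x))$. The representation $G$ is *$\delta$-calibrated* if there is a linear contraction $U$ into $L^2(Q)$ such that
$$
\big\|\mathbb E\big[(Y-UG)\otimes\varphi(\xi_G)\big]\big\|\le\delta .
$$

The algorithm is as follows. Given $0<\delta\le\frac12$, set $T=\lceil16/\delta^3\rceil$, $\beta=\delta/2$ and $\psi_0=0$. For $j=0,\dots,T-1$:

1. Apply Lemma 3.1 to $\psi_j$, with fresh tasks and failure probability $\delta/2T$, to obtain $\hat F_j$.
2. Set $\theta_j(x)=\min\big(1,2/|\hat F_j(x)|\big)$ and $G_j=\theta_j\hat F_j$.
3. Set $\psi_{j+1}=\big(\theta_j\psi_j,\ \varphi(\xi_{G_j})\big)$.

Return $G_j$ for a uniformly random $j$.

**Lemma 3.2.** *For any environment, the output is $\delta$-calibrated with probability at least $1-\delta$. The algorithm uses $\operatorname{poly}(1/\delta)$ tasks. Training, and evaluating the output at a new input, each take time $d\cdot\operatorname{poly}(1/\delta)$.*

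**Proof.** By induction $|\psi_j|^2\le j\le T$. With probability at least $1-\delta/2$ every application of Lemma 3.1 succeeds. Assume this, fix $j$, and let $W,U,F$ be associated with $\psi_j$ as in Section 3.2.

Where $\theta_j<1$, equation (3.1) gives $|\theta_jW\psi_j|\ge2-\beta\ge1$. There $\theta_jW\psi_j$ is the projection of $W\psi_j$ onto a ball containing $Y$. So the residual $r=Y-\theta_jW\psi_j$ satisfies $|r|\le|Y-W\psi_j|$ everywhere.

Write $\varphi=\varphi(\xi_{G_j})$ and $A_j=\mathbb E[r\otimes\varphi]$. Using the operator $(W,\frac12A_j)$ on the new features gives
$$
\begin{aligned}
J(\psi_{j+1})&\le\mathbb E\big|r-\tfrac12A_j\varphi\big|^2+\|W\|^2+\tfrac14\|A_j\|^2\\
&\le \mathbb E|r|^2-\|A_j\|^2+\tfrac14\|A_j\|^2+\|W\|^2+\tfrac14\|A_j\|^2\\
&\le J(\psi_j)-\tfrac12\|A_j\|^2 .
\end{aligned}
$$
Therefore $\sum_j\|A_j\|^2\le2$, and $\|A_j\|>\delta/2$ for at most a fraction $8/\delta^2T\le\delta/2$ of the indices. Since $|r-(Y-UG_j)|\le\beta$, every other $G_j$ is $\delta$-calibrated.

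The feature maps need not be formed. Their inner products obey the recursion
$$
K_{j+1}(x,x')=\theta_j(x)\theta_j(x')K_j(x,x')+\frac1{2-\xi_{G_j}(x)\cdot\xi_{G_j}(x')},\qquad K_0=0 .
$$
It suffices to maintain these values on the sampled inputs and the query point. The dimension $d$ enters only through $x\cdot x'$. $\square$

## 3.4 Certificates

**Definition 3.3.** Let $S\ge4$. A *certificate for $\sigma$ at scale $S$* is a polynomial $p(z,s)$ such that
$$
(\sigma(z)-s)\,p(z,s)\ \ge\ |\sigma(z)-s|-1/S\qquad\text{whenever }|z|,|s|\le S. \tag{3.2}
$$
The *size* of $p=\sum p_{ab}z^as^b$ is $\|p\|_S=\sum|p_{ab}|(2S)^{a+b}$.

Here $z$ is to be read as the input to a unit and $s$ as a prediction of its output. Inequality (3.2) holds pointwise, which is why no assumption on $P$ will be needed.

**Lemma 3.3.** *Each activation function of Section 2.1 has certificates of size $\exp(O(\log^\kappa S))$.*

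This is proved in the appendix.

## 3.5 Main Bound

Put
$$
N=\exp\Big(c_L\,\big(\log(R/\varepsilon)\big)^{\kappa^L}\Big), \tag{3.3}
$$
where $c_L$ is a sufficiently large constant depending only on $L$ and $\sigma$.

**Theorem 3.4.** *There is an algorithm that takes an $(n,2)$ sample with $n\le N$, runs in time $dN$, and returns a representation $G$ with $|G|\le2$ that can be evaluated in time $dN$. For every $P$ and $Q$, the following holds with probability at least $1-\varepsilon$.*

*If $Q$ is $R$-diverse for a network of depth $L$ and weight $R$, then for every unit $h_i$ of that network there is a vector $u_i$, with $|u_i|\le R$, such that*
$$
\mathbb E\big(h_i(x)-u_i\cdot G(x)\big)^2\le\varepsilon .
$$

**Proof.** Suppose $G$ is $\delta$-calibrated, with contraction $U$, and write $\xi=\xi_G$. Define
$$
u_i=U^*b_i,\qquad s_i=u_i\cdot G,\qquad \Delta_i=h_i-s_i=\langle b_i,Y-UG\rangle .
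$$
Then $|\Delta_i|\le3R$, and calibration gives, for every vector $\omega$,
$$
\big|\mathbb E[\Delta_i\langle\omega,\varphi(\xi)\rangle]\big|\le R\delta|\omega|. \tag{3.4}
$$
Let $\tau_l$ be the largest value of $\mathbb E|\Delta_i|$ in the first $l$ layers, with $\tau_0=0$.

Fix a unit $i$ in layer $l$ and put
$$
\hat z_i=w_i\cdot(1,x)+\sum_jw_{ij}s_j,\qquad \hat\Delta_i=\sigma(\hat z_i)-s_i .
$$
Since $\sigma$ is 1-Lipschitz, $\mathbb E|\hat\Delta_i-\Delta_i|\le R\tau_{l-1}$.

Both $\hat z_i$ and $s_i$ are linear forms in $\xi$ of norm at most $3R^2$. Let $p$ be a certificate at a scale $S\ge3R^2$, of size $M$. A product of $j$ linear forms of norm at most $S$ equals $\langle\omega,\varphi(\xi)\rangle$ for some $\omega$ with $|\omega|\le2^{(j+1)/2}S^j$. Hence $p(\hat z_i,s_i)=\langle\omega,\varphi(\xi)\rangle$ with $|\omega|\le2M$. Also $|p(\hat z_i,s_i)|\le M$. By (3.2) and (3.4),
$$
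\begin{aligned}
\mathbb E|\Delta_i|&\le \frac1S+\mathbb E\big[\hat\Delta_i\,p(\hat z_i,s_i)\big]+R\tau_{l-1}\\
&\le\frac1S+2MR\,\delta+(M+1)R\,\tau_{l-1}.
\end{aligned} \tag{3.5}
$$

Now choose the parameters from the top layer down. Set
$$
\lambda_L=2\log(3R/\varepsilon),\qquad\lambda_{l-1}=c\,\lambda_l^\kappa,\qquad\delta=e^{-\lambda_0},
$$
and use $S=2e^{\lambda_l}$ in layer $l$. By Lemma 3.3, $M\le\exp(O(\lambda_l^\kappa))$. So for a large enough constant $c$,
$$
(3M+1)R\,e^{-\lambda_{l-1}}\le\tfrac12e^{-\lambda_l}.
$$
Induction using (3.5) gives $\tau_l\le e^{-\lambda_l}$ for all $l$. Thus $\mathbb E\Delta_i^2\le3R\tau_L\le\varepsilon$ for every unit.

Finally, $\delta\le\varepsilon$ and $\lambda_0=O_L(\lambda_L^{\kappa^L})$. Lemma 3.2 gives the stated probability and cost. $\square$

The learner computes none of $b_i$, $u_i$, $w_i$ or $p$. The activation function affects only its choice of $\delta$.

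## 3.6 Learning Novel Tasks

Following Baxter, a representation is judged by the best that can be done with it on a new task. For $f:X\to\mathbb R^k$ and linear output functions, define
$$
E(f,Q)=\int\inf_{\alpha\in\mathbb R^k}\mathbb E\big(g_t(x)-\alpha\cdot f(x)\big)^2\,dQ(t).
$$

**Theorem 3.5.** *Let $h$ be a network of depth $L$ and weight $R$ with $k$ units. Suppose $g_t=a_t\cdot h$, where*
$$
\mathbb E|a_t|^2\le R^2\qquad\text{and}\qquad\mathbb E\,a_ta_t^{\mathsf T}\succeq R^{-2}I .
$$
*Given $k$, there is an algorithm that takes an $(n,2)$ sample with $n\le N$, runs in time $dN$, and returns $f:X\to\mathbb R^k$ that can be evaluated in time $dN$. For every $P$, with probability at least $1-\varepsilon$,*
$$
E(f,Q)\le\varepsilon .
$$

**Proof.** Taking traces shows that $k\le R^4$. By Example 3.1, Theorem 3.4 applies. Use it with accuracy $\varepsilon/8R^6$ to obtain $G$. The operator $W_0v=\big(\sum_ia_{ti}\,u_i\cdot v\big)_t$ satisfies, by Cauchy–Schwarz,
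$$
\mathbb E|Y-W_0G|^2\le\varepsilon/8,\qquad\|W_0\|^2\le kR^4\le R^8 .
$$
So $\psi=(8R^8/\varepsilon)^{1/2}G$ has $J(\psi)\le\varepsilon/4$.

The values of $Y$ lie in a $k$-dimensional subspace, so the operator $C$ associated with $\psi$ has rank at most $k$. Apply the rank-$k$ form of Lemma 3.1 with $\beta=\sqrt\varepsilon/2$ and failure probability $\varepsilon/2$, and let $f=\hat F$. By (3.1),
$$
\big(\mathbb E|Y-Uf|^2\big)^{1/2}\le J(\psi)^{1/2}+\beta\le\sqrt\varepsilon .
$$
On the subspace containing the values of $f$, the map $U$ has the form $v\mapsto(\alpha_t\cdot v)_t$. Hence $E(f,Q)\le\varepsilon$. The change of accuracy and the extra regression affect only the constant in (3.3). $\square$

For labels in $[-1,1]$, truncated least squares in a $k$-dimensional linear space has expected excess risk at most $O(k\log m/m)$ plus eight times the approximation error, given $m\ge2$ examples (Györfi et al., 2002, Theorem 11.3). So a novel task from $Q$ is learnt to expected error $O(\varepsilon)$ from $\tilde O(k/\varepsilon)$ examples. This is the same bound as for a learner that is told the true hidden units.

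If only a fixed list of tasks is available, take $Q$ uniform on the list and draw fresh pairs of examples repeatedly. Then $k$ well-conditioned tasks are enough.

# 4. Discussion and Future Directions

Task diversity was introduced to control sample size. Theorem 3.5 and Section 2.2 show that it also governs the cost of computation.

Two of the hypotheses cannot simply be dropped. One example per task is not enough: if the labels are $\pm1$ and $a_t$ is distributed like $-a_t$, the distribution of an $(n,1)$ sample does not depend on the network. For deep networks, diversity of the last layer alone is not enough, since that layer could be a single unit computing the parity of Section 2.2. The deep results therefore concern tasks that draw on every layer, as happens with skip connections. With one hidden layer this issue does not arise.

The tasks must share an input distribution, as in Baxter's introductory model and experiments. The learnt representation is a layered kernel machine, and the original weights are not recovered.

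For rectifiers and sigmoids, the time and the number of tasks are quasi-polynomial, and it is not shown here that they can be made polynomial. A rectifier certificate sign-represents the intersection of two majorities on $\Theta(S)$ bits. By Sherstov (2013) this requires degree $\Omega(\log S)$, which the construction below attains. A polynomial-time algorithm would thus seem to need a different kind of test.

# Appendix A. Constructing Certificates

This appendix proves Lemma 3.3. Write $\Delta=\sigma(z)-s$, and call $[-S,S]^2$ *the square*. The size $\|\cdot\|_S$ is subadditive and submultiplicative. It bounds both $|p|$ and $|\partial p/\partial s|$ on the square.

## A.1 Rational Functions

Write $\sigma=f_1/f_2$ with $f_2\ge1$ on $\mathbb R$, and take $p=S(f_1-sf_2)$. Then $\Delta p\ge S\Delta^2\ge|\Delta|-1/S$. The size is $S^{O(1)}$. $\square$

For the other activations it is not enough to substitute a rational approximation. Its denominator varies enormously, so a small region where $p$ has the wrong sign can outweigh everything else. The remedy is to multiply by a high power of a polynomial that is small near the graph of $\sigma$. That polynomial is also small along some spurious curves, and a separate low-degree term deals with these.

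## A.2 The Rectifier

For an integer $r\ge1$ let
$$
q_r(u)=\prod_{j=0}^r(u+2^{-j})^2 .
$$
Comparing factors shows that $q_r(-u)\le q_r(u)$ for $u\ge0$. If $2^{-r}\le u\le1$, then some $j$ has $2^{-j}\le u\le2^{1-j}$, and that factor gives
$$
q_r(-u)\le q_r(u)/9. \tag{A.1}
$$

Put $u=s/2S$, $v=(s-z)/2S$ and $\mu=\min(u,v)$. On the square, $|u|,|v|\le1$ and $\Delta=-2S\mu$. Let $\eta=1/6S^2$, $r=\lceil7\log_2(1/\eta)\rceil$ and $q=q_r$. Define
$$
\Phi=q(u)q(v)-q(-u)q(v)-q(u)q(-v),\qquad p_0=-1+3\eta^{-8r-4}(uv)^{2r}\,\Phi .
$$
There are three cases.

- If $\mu\le0$, say $u\le0$, then $q(-u)\ge q(u)$. So $\Phi\le0$ and $p_0\le-1$.
- If $\mu\ge2^{-r}$, then (A.1) gives $\Phi\ge\frac79q(u)q(v)\ge\frac79\mu^{4r+4}$. So $p_0\ge-1$, and $p_0\ge1$ when $\mu\ge\eta$.
- If $0<\mu<2^{-r}$, then $uv\le\eta^7$ and $\Phi\ge-q(u)q(v)\ge-16^{r+1}\ge-\eta^{-4r-4}$. So $p_0\ge-1-3\eta^{2r-8}\ge-2$.

Thus $\mu p_0\ge|\mu|$ unless $0<\mu<\eta$, and in that range $\mu p_0\ge|\mu|-3\eta$. Multiplying by $2S$ shows that $p=-p_0$ satisfies (3.2).

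Since $\|u\|_S=1$ and $\|v\|_S=2$, the size of $p$ is $\eta^{-O(r)}=\exp(O(\log^2S))$. Its degree is $O(\log S)$. $\square$

## A.3 The Sigmoid

Put $w=s(1-s)$ and $\alpha=1/8S^2$. Let $\pi_r$ be the Taylor polynomial of $e^{z/2}$ of degree $r-1$. For all real $z$,
$$
|\pi_r(z)-e^{z/2}|\le\frac{|z/2|^r}{r!}\,e^{|z|/2}\le2^{-r}e^{3|z|/2}. \tag{A.2}
$$
Call a point of the square *easy* if $|\Delta|\le\alpha$ or $|w|\le\alpha$.

**Lemma A.1.** *At an easy point, $\Delta(1-2s)\ge|\Delta|-1/2S$.*

**Proof.** If $|\Delta|\le\alpha$, then $|1-2s|\le3S$ gives $\Delta(1-2s)\ge|\Delta|-4S\alpha$. If $|w|\le\alpha$, then $s$ is within $2\alpha$ of $0$ or $1$. Near $0$ we have $-2\alpha\le\Delta\le2$, so $\Delta(1-2s)\ge|\Delta|-12\alpha$. The case near $1$ is symmetric. $\square$

**Lemma A.2.** *There is a polynomial $D(z,s)\ge0$ of size $\exp(O(\log^2S))$ such that $D\le\frac14$ on the graph of $\sigma$, and every point of the square with $D\le1$ is easy.*

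**Proof.** Let $Z=\lceil\log(3/\alpha)\rceil$, and choose $r=O(\log S)$ with $2^{-r}\le\alpha^3e^{-3Z/2}/3S$. Define
$$
D_0=(1-s)\pi_r(z)-s\,\pi_r(-z),\qquad
D=\Big(\frac{w^2D_0}{\alpha^3}\Big)^2+\Big(\frac{w\,(z/Z)^Z}{\alpha}\Big)^2 .
$$
The size bound is immediate. By (A.2),
$$
|D_0-2\cosh(z/2)\,\Delta|\le\big(|s|+|1-s|\big)2^{-r}e^{3|z|/2}. \tag{A.3}
$$

On the graph, $\Delta=0$ and $0<w\le e^{-|z|}$. So $|w^2D_0|\le2^{-r}$ and $|w(z/Z)^Z|\le e^{-Z}$, which gives $D\le\frac29$.

Now suppose $D\le1$ and $|w|>\alpha$. Then $|z|\le Z$ and $|D_0|\le\alpha$, and (A.3) gives $2|\Delta|\le\alpha+\alpha^3$. The point is therefore easy. $\square$

**Lemma A.3.** *If $r\ge4$ and $2^r\ge S$, there are polynomials $f_1(z),f_2(z)$ of size $\exp(O(r^3))$ such that $f_2\ge1$ and $|f_1/f_2-\sigma|\le3e^{-r/4}$ on $[-S,S]$.*

**Proof.** Let $\sigma_+=\pi_r^2/(1+\pi_r^2)$, which takes values in $[0,1]$. The map $t\mapsto t^2/(1+t^2)$ is 1-Lipschitz, so (A.2) gives $|\sigma_+-\sigma|\le e^{-r/4}$ on $[-1,r/4]$. Beyond $r/4$ both functions are increasing, so both lie in $[1-2e^{-r/4},1]$. Hence $\sigma_+$ has error at most $2e^{-r/4}$ for $z\ge-1$. By symmetry, so does $\sigma_-(z)=1-\sigma_+(-z)$ for $z\le1$.

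Join the two using
$$
\chi(z)=\frac{q_r(z/S)^r}{q_r(z/S)^r+q_r(-z/S)^r}\in[0,1].
$$
By (A.1), $\chi\ge1-9^{-r}$ on $[1,S]$ and $\chi\le9^{-r}$ on $[-S,-1]$. So $\chi\sigma_++(1-\chi)\sigma_-$ has error at most $3e^{-r/4}$ on $[-S,S]$.

The product of the three denominators is at least $q_r(0)^r=2^{-r^2(r+1)}$. Dividing numerator and denominator by this number gives $f_1$ and $f_2$ of the stated size. $\square$

The certificate can now be assembled. Let $\eta=\min\big(\alpha/2,\ 1/(4\|D\|_S)\big)$. Apply Lemma A.3 with $r=O(\log^2S)$, so that $|f_1/f_2-\sigma|\le\eta$. Put $K=8S/\alpha$, and choose an integer $m=O(\log^6S)$ with $2K\,2^{-m}\|f_2\|_S\le1/2S$. Define
$$
p=(1-2s)+K D^m(f_1-sf_2).
$$
Its size is $\exp(O(\log^8S))$. Moreover
$$
\Delta p=\Delta(1-2s)+\Theta,\qquad\Theta=KD^mf_2\,\Delta\,(f_1/f_2-s),
$$
and $f_1/f_2-s$ is within $\eta$ of $\Delta$. Again there are three cases.

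- If $|\Delta|\le\eta$, then the point is easy and $D\le\frac14+\eta\|D\|_S\le\frac12$. So $|\Theta|\le1/2S$, and Lemma A.1 gives (3.2).
- If $|\Delta|>\eta$ and the point is easy, then $\Theta\ge0$, and Lemma A.1 gives (3.2).
- If the point is not easy, then $D>1$ and $|\Delta|>\alpha\ge2\eta$. So $\Theta\ge K\alpha|\Delta|/2=4S|\Delta|$, while $\Delta(1-2s)\ge-3S|\Delta|$. This also gives (3.2).

The proof of Lemma 3.3 is complete. $\square$
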